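\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[plain]{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Jh}{\widehat{\mathcal{J}}}
\newcommand{\Ic}{\mathcal{I}}

\title{Least-Favorable Distributions and Nearly Optimal Tests at Optimal Cost via Log-Barrier Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of computing an approximate least-favorable distribution and a nearly optimal level-$\alpha$ test when $M$ null distributions are tested against one alternative. To reach accuracy $\epsilon$ with probability $1-\delta$, \citet{AF25} use on the order of $M\ln(M/\delta)/(\alpha^2\epsilon^2)$ Monte Carlo draws, and their test may be oversized. We show that mirror descent with a logarithmic barrier, fed with draws from the alternative, finds the distribution with $O((M+\ln(1/\delta))/\epsilon^2)$ draws, and finds a nearly optimal test of size \emph{at most} $\alpha$ with $O(M\ln(M/\delta)/\epsilon^2)$ draws. Neither bound depends on $\alpha$. We prove matching lower bounds, both for the number of points examined and for the total number of draws and density evaluations.
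\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a researcher observes a random element $Y$ and wants to test, at level $\alpha$,
\begin{equation}\label{eq:problem}
\mathbf{H}_0: Y\sim F_m \text{ for some } m\in\{1,\ldots,M\}\qquad\emph{vs.}\qquad \mathbf{H}_1: Y\sim G.
\end{equation}
Problems of this kind result from discretizing a nuisance parameter, as in \citet{EMW15}. The most powerful test compares $G$ with a \emph{least-favorable} mixture of the null distributions, and the mixture usually has to be found by simulation. We ask how much simulation is needed.

The benchmark is the work of \citet{AF25}, henceforth AF, who apply stochastic mirror descent with the entropy mirror map to the dual of the testing problem. By their Theorem 2, on the order of $\ln(M/\delta)/(\alpha^2\epsilon^2)$ iterations give an $\epsilon$-least favorable distribution with probability $1-\delta$. Every iteration takes a draw from each of the $M$ nulls and evaluates all $M+1$ densities at each draw. Their Theorem 3 turns the iterates into a test. Its size bound exceeds $\alpha$ and contains a run-dependent term for which no guarantee is given.

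Our first result (Theorem \ref{thm:routine}) describes a routine that differs from theirs in two ways. Each iteration takes a single draw, from the \emph{alternative}, and the mirror map is the \emph{logarithmic barrier}. The importance weights in this routine can have infinite variance. The barrier makes this harmless, and it also forces the simulated rates of Type I error to stay below $\alpha$ in every run.

Our second result (Theorem \ref{thm:lfd}) is that the routine finds an $\epsilon$-least favorable distribution after $O((M+\ln(1/\delta))/\epsilon^2)$ draws. At a fixed confidence level, this saves a factor of order $\ln(M)/\alpha^2$ in draws, density evaluations, and arithmetic.

Our third result (Theorem \ref{thm:test}) removes the size distortion. With $O(M/\epsilon^2)$ draws we get a test with size at most $\alpha$ and power within $\epsilon$ of the optimum, when the simulation is counted as part of the test's randomization. With $O(M\ln(M/\delta)/\epsilon^2)$ draws, both properties hold with probability $1-\delta$ for the test that was actually computed.

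Finally, Theorem \ref{thm:lower} shows that the two high-probability bounds are optimal up to universal constants, jointly in $M$, $\epsilon$ and $\delta$, for every $\alpha\le 1/2$. Competing procedures may sample adaptively from any of the distributions, and may evaluate any single density at any point. We also show that simulating only under the null must cost an extra factor of order $1/\alpha$. Table \ref{tab:rates} collects the rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & Least-favorable distribution & Nearly optimal test\\ \hline
AF & $M\ln(M/\delta)/(\alpha^2\epsilon^2)$ & same order; size can exceed $\alpha$\\ \hline
Theorems \ref{thm:lfd} and \ref{thm:test} & $(M+\ln(1/\delta))/\epsilon^2$ & $M\ln(M/\delta)/\epsilon^2$; size $\le\alpha$\\ \hline
Lower bound & $(M+\ln(1/\delta))/\epsilon^2$ & $M\ln(M/\delta)/\epsilon^2$\\ \hline
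\end{tabular}
\caption{Order of the number of points examined. Multiplying any entry by $M$ gives the corresponding bound on the total number of draws and density evaluations.}
\label{tab:rates}
\end{table}

{\scshape Related Literature:} The dual formulation and the accuracy criteria are taken from AF, as are the ideas of averaging Neyman-Pearson tests and of stopping at a random iteration. Importance sampling was already used for this problem by \citet{EMW15}. \citet{KMS25} prove convergence of a projected subgradient method. \citet{AF26} combines mirror descent with exact size control in a Gaussian instrumental variables model, where conditional similarity can be imposed on each iterate. We know of no earlier improvement of AF's rate for the general problem \eqref{eq:problem}, and of no lower bound for it.

Our routine is a form of dual averaging \citep{Nesterov09}. The closest optimization result is by \citet{TCL24}, who use stochastic dual averaging with a logarithmic barrier when gradients are bounded only in the barrier's local norm. For the logarithmic loss in dimension $d$, they obtain an expected error of order $\sqrt{d/T}\,\ln T+d(\ln T)^3/T$. We use the barrier for the same reason. Our analysis avoids the factors of $\ln T$ by comparing the iterates with a point on the central path of interior-point theory \citep{NN94}, and it also yields feasible tests. Reading multipliers as prices of budgeted resources is standard in online allocation \citep{AD15,DJSW19}; those papers assume bounded consumption per request, which fails here. Our lower bounds use the hypercube method of \citet{Assouad83} and the information accounting familiar from bandit problems \citep{ACFS02}. The factor $\ln(M/\delta)$ has the same origin as in computation with noisy bits \citep{FRPU94}.

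{\scshape Outline:} Section \ref{sec:notation} fixes notation. Section \ref{sec:main} states the routine and the four theorems. Section \ref{sec:example} evaluates the guarantees in AF's example, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} proves the results in the text, using three lemmas established in Appendix \ref{app:lemmas}.

\section{Notation and Statement of the Problem}\label{sec:notation}

\subsection{The Hypothesis Testing Problem}

Throughout, $M\ge2$ and $\alpha\in(0,1)$. The distributions $F_1,\ldots,F_M,G$ have densities $f_1,\ldots,f_M,g$ with respect to a $\sigma$-finite measure $\nu$ on a space $\mathcal{Y}$. We impose no other condition on them. A \emph{test} is a measurable map $\varphi:\mathcal{Y}\to[0,1]$. Its \emph{size} is $\max_m\int\varphi f_m\,d\nu$ and its \emph{power} is $\int\varphi g\,d\nu$. We write $x_+=\max\{x,0\}$, and $\one$ for the vector of ones in $\R^M$.

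\subsection{Primal and Dual Problems}

The primal problem is to maximize power subject to size at most $\alpha$. Its dual is
\[
\bar v\equiv\inf_{\kappa\in\R^M_+}f(\kappa),\qquad
f(\kappa)\equiv\sup_{\varphi}\left\{\int\varphi g\,d\nu+\sum_{m=1}^M\kappa_m\Big(\alpha-\int\varphi f_m\,d\nu\Big)\right\}.
\]
The supremum is attained by the Neyman-Pearson test $\varphi_\kappa$, which equals one if $g(y)>\sum_m\kappa_mf_m(y)$ and zero otherwise. Clearly $0\le\bar v\le f(0)=1$, and no test of size at most $\alpha$ has power above $\bar v$. In fact $\bar v$ is the maximal power of such a test \citep{KW67}.

\begin{definition}
A probability vector $\lambda\in\R^M_+$ is an \emph{$\epsilon$-least favorable distribution} if $f(\mathrm{cv}\cdot\lambda)\le\bar v+\epsilon$ for some $\mathrm{cv}>0$.
\end{definition}

\begin{definition}
A test is \emph{$\epsilon$-optimal} if its size is at most $\alpha$ and its power is at least $\bar v-\epsilon$.
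\end{definition}

The first definition is AF's Definition 1. The second is their Definition 2 with no allowance for size distortion.

\subsection{Two Properties of the Dual Problem}

On $\{g>0\}$, let $\rho(y)\equiv(f_1(y),\ldots,f_M(y))^\top/g(y)$. A Neyman-Pearson test never rejects where $g=0$. Its rejection rates can therefore be simulated under $G$, even when $G$ does not dominate the nulls.

\begin{lemma}\label{lem:hinge}
The function $f$ is convex and continuous, and the vector with entries $\alpha-\int\varphi_\kappa f_m\,d\nu$ is a subgradient at $\kappa$. Moreover, for $Y\sim G$,
\[
f(\kappa)=\E\big(1-\kappa^\top\rho(Y)\big)_++\alpha\|\kappa\|_1,\qquad
\int\varphi_\kappa f_m\,d\nu=\E\big[\varphi_\kappa(Y)\rho_m(Y)\big].
\]
\end{lemma}

Convexity and the subgradient formula are AF's Lemma 1. The next lemma is the usual optimality condition on the central path of the barrier $\Phi(\kappa)\equiv-\sum_m\ln\kappa_m$.

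\begin{lemma}\label{lem:central}
For every $\mu>0$ there is $u\in\R^M_{++}$ such that
\[
f(\kappa)\ge f(u)+\mu\sum_{m=1}^M\Big(\frac{\kappa_m}{u_m}-1\Big)\qquad\text{for all }\kappa\in\R^M_+.
\]
In particular, $\alpha\|u\|_1\le f(u)\le\bar v+\mu M$.
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix \ref{app:basic}.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Stochastic Mirror Descent with a Logarithmic Barrier}

Define the deterministic sequences
\[
n_t\equiv t+4M\quad(t\ge0),\qquad c_t\equiv\sqrt{n_{t-1}/M}\quad(t\ge1).
\]
Algorithm \ref{alg} keeps a budget of Type I error for each null. In every iteration the budget is credited with $\alpha$, and it is charged an importance weight if the current test rejects the simulated point. Multipliers are inversely proportional to budgets.

\begin{algorithm}[ht]
\caption{Log-barrier mirror descent with draws from the alternative.}\label{alg}
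\begin{algorithmic}[1]
\STATE \textbf{Input:} a constant $b\ge1$ and a number of iterations $T\ge1$.
\STATE Set $R_0=4M\alpha\one$.
\FOR{$t=1,\ldots,T$}
\STATE Set $B_t=R_{t-1}+\alpha\one$, and $\kappa_{t,m}=b\,c_t/B_{t,m}$ for each $m$.
\STATE Draw $Y_t\sim G$ independently of the past.
\STATE Set $W_t=\varphi_{\kappa_t}(Y_t)\,\rho(Y_t)$ and $R_t=B_t-W_t$.
\ENDFOR
\STATE \textbf{Output:} $\bar\kappa_T=T^{-1}\sum_{t=1}^T\kappa_t$.
\end{algorithmic}
\end{algorithm}

An iteration costs one draw, $M+1$ density evaluations, and $O(M)$ arithmetic operations. Let $\E_{t-1}$ denote expectation given $Y_1,\ldots,Y_{t-1}$.

\begin{thm}\label{thm:routine}
With probability one, Algorithm \ref{alg} is well defined and has the following properties for every $t$.
\begin{enumerate}
\item We have $\sum_mW_{t,m}/B_{t,m}\le1/(bc_t)\le1/2$. For every $m$,
\begin{equation}\label{eq:budget}
0<\tfrac12B_{t,m}\le R_{t,m}\le B_{t,m}\le\alpha n_t,\qquad \sum_{s=1}^tW_{s,m}=\alpha n_t-R_{t,m}.
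\end{equation}
\item We have $\E_{t-1}W_{t,m}=\int\varphi_{\kappa_t}f_m\,d\nu$. Hence $\widehat G_t\equiv\alpha\one-W_t$ is an unbiased estimator of a subgradient of $f$ at $\kappa_t$.
\item The vector $\kappa_t$ minimizes $\big((4M+1)\alpha\one+\sum_{s<t}\widehat G_s\big)^\top\kappa+bc_t\Phi(\kappa)$ over $\R^M_{++}$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:routine}.
\end{proof}

Part 3 identifies the routine as the dual-averaging form of mirror descent. Part 1 explains why heavy tails do no harm. An importance weight enters the update only if $\kappa_t^\top\rho(Y_t)<1$, and then it is small relative to the current budget.

\subsection{Approximate Solutions to the Dual Problem}

\begin{thm}\label{thm:lfd}
Run Algorithm \ref{alg} with $b=1$ and $T\ge12M$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
f(\bar\kappa_T)\le\bar v+\frac{6\sqrt M+2\sqrt{\ln(1/\delta)}}{\sqrt T}.
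\]
In particular, if $\epsilon\in(0,1]$ and
\[
T\ge\frac{\big(6\sqrt M+2\sqrt{\ln(1/\delta)}\big)^2}{\epsilon^2},
\]
then $\bar\kappa_T/\|\bar\kappa_T\|_1$ is an $\epsilon$-least favorable distribution with probability at least $1-\delta$.
\end{thm}

\begin{proof}
See Appendix \ref{app:lfd}.
\end{proof}

One iteration of AF's routine costs as much as $M$ iterations of Algorithm \ref{alg}. Measured in their iterations, the work in Theorem \ref{thm:lfd} is $O(1/\epsilon^2)$ whenever $\delta\ge e^{-M}$. The iterates do not depend on $T$, $\epsilon$ or $\delta$, so a run can be extended without restarting it.

\begin{remark}
Given Lemma \ref{lem:hinge}, standard Vapnik-Chervonenkis bounds yield the same order of draws for the minimizer of the sample analogue of $f$. That approach requires storing a $T\times M$ matrix and solving a linear program. Algorithm \ref{alg} makes one pass over the draws, with $O(M)$ memory and $O(1)$ operations per density evaluation.
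\end{remark}

\subsection{Nearly Optimal Tests without Size Distortion}

We consider two averages of the Neyman-Pearson tests generated by the routine:
\[
\bar\varphi_T\equiv\frac1{n_T}\sum_{t=1}^T\varphi_{\kappa_t},\qquad
\widetilde\varphi_T\equiv\frac{\sum_{t=1}^Tw_t\varphi_{\kappa_t}}{7bn_T+\sum_{t=1}^Tw_t},\quad\text{where }w_t\equiv c_{T+1}-c_t.
\]

\begin{thm}\label{thm:test}
Let $T\ge1$. Expectations and probabilities below refer to the simulation draws.
\begin{enumerate}
\item If $b=1$, then
\[
\max_m\E\int\bar\varphi_Tf_m\,d\nu\le\alpha,\qquad \E\int\bar\varphi_Tg\,d\nu\ge\bar v-6\sqrt{M/T}.
\]
\item If $\delta\in(0,1)$ and $b=\sqrt{\ln(2M/\delta)}$, then with probability at least $1-\delta$,
\[
\max_m\int\widetilde\varphi_Tf_m\,d\nu\le\alpha\qquad\text{and}\qquad
\int\widetilde\varphi_Tg\,d\nu\ge\bar v-32\sqrt{\frac{M\ln(2M/\delta)}{T}}.
\]
On this event, $\widetilde\varphi_T$ is $\epsilon$-optimal provided $T\ge1024\,M\ln(2M/\delta)/\epsilon^2$.
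\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

Part 1 gives validity in the sense customary for Monte Carlo tests \citep{Dwass57}, for every $T$. To carry out this test, draw $\tau$ uniformly from $\{1,\ldots,n_T\}$. Apply $\varphi_{\kappa_\tau}$ if $\tau\le T$, and do not reject otherwise.

Part 2 is the relevant guarantee when a test is computed once and then used on many data sets. The weights $w_t$ decrease so that budget left unspent in the middle of the run pays for the simulation noise. Either test can be evaluated at the observed data during the run, at the cost of one more inner product per iteration.

\subsection{Lower Bounds}

A \emph{procedure} knows $(\mathcal{Y},\nu)$, $M$, $\alpha$, $\epsilon$ and $\delta$, and learns about the distributions through \emph{queries}. A query is either one independent draw from one of $F_1,\ldots,F_M,G$, or the value of one of the densities at one point of the procedure's choice. Queries may be adaptive and randomized, and all other computation is free. A procedure returns a test by specifying a $[0,1]$-valued function $\psi$; the test is $\varphi(y)=\psi(y,g(y),f_1(y),\ldots,f_M(y))$.

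\begin{thm}\label{thm:lower}
There is a universal constant $C>0$ with the following property. Let $M\ge3$, $\alpha\in(0,1/2]$, $\epsilon\in(0,1/1200]$ and $\delta\in(0,1/10]$. Consider a procedure that makes at most $q$ queries on every problem \eqref{eq:problem} with a finite sample space.
\begin{enumerate}
\item If, on every such problem, it returns an $\epsilon$-least favorable distribution with probability at least $1-\delta$, then
\[
q\ge C\,M\big(M+\ln(1/\delta)\big)/\epsilon^2.
\]
\item If, on every such problem, it returns an $\epsilon$-optimal test with probability at least $1-\delta$, then
\[
q\ge C\,M^2\ln(M/\delta)/\epsilon^2.
\]
\item Suppose also that it takes at most $k$ draws, all from null distributions, and evaluates densities only at the points drawn. Then $k\ge C(M+\ln(1/\delta))/(\alpha\epsilon^2)$ in case 1, and $k\ge CM\ln(M/\delta)/(\alpha\epsilon^2)$ in case 2.
\end{enumerate}
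\end{thm}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Algorithm \ref{alg} makes $(M+2)T$ queries, so parts 1 and 2 match Theorem \ref{thm:lfd} and part 2 of Theorem \ref{thm:test}. A procedure that examines $k$ points, drawn or chosen, needs at most $(M+2)k$ queries. This gives the last row of Table \ref{tab:rates}. Part 3 shows that no retuning of AF's routine can remove its dependence on $\alpha$.

\begin{remark}
Allowing size $\alpha(1+\epsilon)$ would not change the order in part 2. If such a test has power at least $\bar v-\epsilon$, then dividing it by $1+\epsilon$ gives a $2\epsilon$-optimal test.
\end{remark}

\section{Illustrative Example}\label{sec:example}

AF illustrate their method in a Gaussian location model with $M=200$ and $\alpha=0.1$. They run $171{,}666$ iterations, which amounts to $34{,}333{,}200$ simulated points. At $\delta=0.1$, their bounds on the dual error and on the power loss are both about $0.246$. Their size bound is about $0.125$ plus a run-dependent term.

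Theorem \ref{thm:lfd} guarantees a dual error below $0.244$ with $130{,}000$ points, about $260$ times fewer. With AF's number of points, it guarantees a dual error of $0.015$. For that same number of points, Theorem \ref{thm:test} gives size at most $0.1$, with a power loss of at most $0.015$ in part 1 and $0.223$ in part 2. At $\alpha=0.01$ our bounds on the dual error and the power loss would be unchanged. These figures compare worst-case guarantees; they are not simulation results.

\section{Conclusion}\label{sec:conclusion}

In the worst case, an $\epsilon$-least favorable distribution costs on the order of $M(M+\ln(1/\delta))/\epsilon^2$ queries, and an $\epsilon$-optimal test costs on the order of $M^2\ln(M/\delta)/\epsilon^2$. Neither cost grows as $\alpha$ shrinks, and one routine attains both. Models with known structure may allow faster methods. We have not proved a lower bound for the averaged guarantee in part 1 of Theorem \ref{thm:test}.

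\appendix

\section{Proofs of Main Results}\label{app:main}

In both appendices we write $n=n_T$ and $c=c_{T+1}$, so that $n=Mc^2$. Let $d_t\equiv c_{t+1}-c_t$. Then $c_1=2$, $\sum_{t=1}^Td_t=c-2$, and $d_t=1/(M(c_t+c_{t+1}))$. Since $M\ge2$,
\begin{equation}\label{eq:schedule}
\frac{c_{t+1}}{c_t}\le1+\frac1{4c_t^2}\le\frac{17}{16},\qquad
\frac{16}{33M}\le d_tc_t\le\frac1{2M},\qquad d_tc_{t+1}\le\frac{17}{33M}.
\end{equation}
The cumulative dual error and the cumulative power loss are
\[
\Gamma_T\equiv\sum_{t=1}^T\big(f(\kappa_t)-\bar v\big)\ge0,\qquad
D_T\equiv\sum_{t=1}^T\Big(\bar v-\int\varphi_{\kappa_t}g\,d\nu\Big).
\]

\subsection{Proof of Lemmas \ref{lem:hinge} and \ref{lem:central}}\label{app:basic}

The function $f$ is a supremum of affine functions whose slopes lie in $[-1,1]^M$, so it is convex and Lipschitz. The affine function indexed by $\varphi_\kappa$ attains the supremum at $\kappa$, so its slope is a subgradient there. It also follows that
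\[
f(\kappa)=\int\Big(g-\sum_m\kappa_mf_m\Big)_+d\nu+\alpha\|\kappa\|_1.
\]
This integrand and $\varphi_\kappa f_m$ both vanish on $\{g=0\}$. Dividing and multiplying by $g$ on $\{g>0\}$ proves Lemma \ref{lem:hinge}.

For Lemma \ref{lem:central}, note that $f(\kappa)+\mu\Phi(\kappa)\ge\sum_m(\alpha\kappa_m-\mu\ln\kappa_m)$. Thus $f+\mu\Phi$ has compact sublevel sets in $\R^M_{++}$ and attains its minimum at some $u$. For $\kappa\in\R^M_+$ and $s\in(0,1)$, convexity and minimality give
\[
s\big(f(\kappa)-f(u)\big)\ge f\big(u+s(\kappa-u)\big)-f(u)\ge\mu\sum_m\ln\big(1+s(\kappa_m/u_m-1)\big).
\]
Divide by $s$ and let $s\downarrow0$ to get the displayed claim. It implies $f(\kappa)\ge f(u)-\mu M$ for all $\kappa$, and hence $f(u)\le\bar v+\mu M$. \qed

\subsection{Proof of Theorem \ref{thm:routine}}\label{app:routine}

Almost surely $g(Y_t)>0$ for all $t$. Suppose $R_{t-1}$ has positive entries, as $R_0$ does. Then $B_t$ and $\kappa_t$ are positive. Either $W_t=0$, or $W_t=\rho(Y_t)$ and $\kappa_t^\top\rho(Y_t)<1$. In both cases
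\[
bc_t\sum_mW_{t,m}/B_{t,m}=\kappa_t^\top W_t\le1.
\]
Since $bc_t\ge2$, we get $R_{t,m}\ge B_{t,m}/2>0$, which completes the induction. The rest of \eqref{eq:budget} follows from $R_t=R_{t-1}+\alpha\one-W_t$ and $W_t\ge0$.

Part 2 follows from Lemma \ref{lem:hinge}, because $\kappa_t$ depends only on $Y_1,\ldots,Y_{t-1}$. The convex objective in part 3 equals $B_t^\top\kappa+bc_t\Phi(\kappa)$, and its gradient vanishes at $\kappa_t$. \qed

\subsection{Proof of Theorem \ref{thm:lfd}}\label{app:lfd}

Lemma \ref{lem:stochastic}, with $b=p=1$, gives $\frac34\Gamma_T\le3.82\sqrt{Mn}+\xi_{T,1}$, where $\E e^{s\xi_{T,1}}\le e^{s^2T/2}$ for all $s$. By Chernoff's bound, $\xi_{T,1}\le\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$. Also $n\le4T/3$, because $T\ge12M$. On this event, convexity of $f$ yields
\[
f(\bar\kappa_T)-\bar v\le\frac{\Gamma_T}{T}
\le\frac43\cdot\frac{3.82\sqrt{4M/3}+\sqrt{2\ln(1/\delta)}}{\sqrt T}
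\le\frac{6\sqrt M+2\sqrt{\ln(1/\delta)}}{\sqrt T}.
\]
The second claim follows, since its condition on $T$ implies $T\ge36M$. \qed

\subsection{Proof of Theorem \ref{thm:test}}\label{app:test}

Apply Lemma \ref{lem:stochastic} with $p=1/4$ at each horizon $t$. Since $\Gamma_t\ge0$,
\begin{equation}\label{eq:D}
D_t\le5.1\,bMc_{t+1}+\tfrac43\xi_{t,1/4}.
\end{equation}

\noindent{\scshape Part 1:} By Theorem \ref{thm:routine},
\[
\E\int\bar\varphi_Tf_m\,d\nu=\frac1n\,\E\sum_{t=1}^TW_{t,m}\le\alpha.
\]
By \eqref{eq:D}, the expected power is
\[
\frac{T\bar v-\E D_T}{n}\ge\bar v-\frac{4M}{n}-5.1\sqrt{M/n}.
\]
If $6\sqrt{M/n}\le1$, the right side is at least $\bar v-6\sqrt{M/n}\ge\bar v-6\sqrt{M/T}$. Otherwise the claimed bound is negative and holds trivially.

\medskip
\noindent{\scshape Part 2, size:} Let $S\equiv\sum_tw_t$. Fix $m$ and drop it from $W$, $B$ and $R$. Since $w_t=\sum_{s=t}^Td_s$, exchanging sums and using \eqref{eq:budget} gives
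\begin{equation}\label{eq:slack}
\sum_tw_tW_t=\sum_td_t(\alpha n_t-R_t),\qquad \sum_td_tn_t=S+4M(c-2).
\end{equation}

We first show that the slack $\sum_td_tR_t$ controls the squared charges. Because $W_t\le B_t/2$, we have $B_t^2-R_t^2\ge\frac32W_tB_t$. Also $B_t^2-R_{t-1}^2\le2\alpha B_t\le4\alpha R_t$. Hence
\[
W_tB_t\le\tfrac23\big(R_{t-1}^2-R_t^2\big)+\tfrac83\alpha R_t.
\]
Divide by $c_t$ and sum. As $1/c_t$ is decreasing, $\sum_t(R_{t-1}^2-R_t^2)/c_t\le R_0^2/2=8\alpha^2M^2$. By \eqref{eq:schedule}, $1/c_t\le33Md_t/16$. Using $W_t\le B_t/(bc_t)$, we obtain
\begin{equation}\label{eq:squares}
b\sum_tW_t^2\le\sum_t\frac{W_tB_t}{c_t}\le6\alpha M\Big(\alpha M+\sum_td_tR_t\Big).
\end{equation}

Now set $\eta\equiv b/(6\alpha n)$ and $X_t\equiv\eta w_tW_t$. Since $w_t\le c$ and $W_t\le\alpha Mc_{t+1}^2/(bc_t)$,
\[
0\le X_t\le\frac{c_{t+1}^2}{6cc_t}\le\frac12.
\]
The inequality $(1-x)e^x\le1$ and iterated expectations show that $\prod_t(1-X_t)\exp(\E_{t-1}X_t)$ has mean at most one. Moreover, $-\ln(1-x)\le x+x^2$ on $[0,1/2]$. So by Markov's inequality, outside an event of probability at most $e^{-b^2}=\delta/(2M)$,
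\[
\sum_t\E_{t-1}X_t\le\sum_tX_t+\sum_tX_t^2+b^2.
\]
Divide by $\eta$. By \eqref{eq:squares}, $\eta\sum_tw_t^2W_t^2\le\alpha M+\sum_td_tR_t$. The slack in \eqref{eq:slack} cancels the last sum, which leaves
\[
\sum_tw_t\int\varphi_{\kappa_t}f_m\,d\nu\le\alpha\big(S+4M(c-2)+M+6bn\big)\le\alpha(S+7bn).
\]
The final step uses $4c-7\le c^2$ and $b\ge1$. By a union bound over $m$, the size of $\widetilde\varphi_T$ is at most $\alpha$ with probability at least $1-\delta/2$.

\medskip
\noindent{\scshape Part 2, power:} Exchanging sums again,
\[
\sum_tw_t\int\varphi_{\kappa_t}g\,d\nu=S\bar v-\sum_td_tD_t.
\]
The variable $\bar\xi\equiv\sum_td_t\xi_{t,1/4}/(c-2)$ is a convex combination of the $\xi_{t,1/4}$. Convexity of the exponential and Lemma \ref{lem:stochastic} give $\E e^{s\bar\xi}\le\exp(s^2(5/4)^2T/8)$. Therefore $\bar\xi\le\frac54b\sqrt{T/2}$ with probability at least $1-e^{-b^2}\ge1-\delta/2$. On this event, \eqref{eq:D} and \eqref{eq:schedule} imply
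\[
\sum_td_tD_t\le5.1\cdot\tfrac{17}{33}\,bT+\tfrac53\,bc\sqrt{T/2}\le3.5\,bn,
\]
where we used $c\sqrt{T/2}\le n/\sqrt{2M}\le n/2$.

Next, $\sum_td_tn_t=M\sum_td_tc_{t+1}^2\ge M(c^3-8)/3$. Together with \eqref{eq:slack}, $4M(c-2)\le n$ and $n\ge4M$, this gives $S+7bn\ge nc/3$. The power of $\widetilde\varphi_T$ is thus at least
\[
\frac{S\bar v-3.5\,bn}{S+7bn}\ge\bar v-\frac{10.5\,bn}{S+7bn}\ge\bar v-\frac{31.5\,b}{c}\ge\bar v-32\,b\sqrt{M/T}.
\]
Intersecting the size and power events completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We hide $J$ signs in the dependence between two labels attached to each sample point. An accurate output reveals most of the signs. A draw discloses at most one label, which says nothing about the signs, and finding the other label takes on the order of $M$ evaluations.

\medskip
\noindent{\scshape Step 1: The testing problems.} Let $H\equiv\lfloor M/3\rfloor\ge M/5$ and $J\in\{1,H\}$. Fix a rational $\gamma\in[64\epsilon,65\epsilon]$, so that $\gamma\le1/18$. A \emph{label} is a pair $a=(a_1,a_2)\in\{0,\ldots,H\}^2$. For $s\in\{-1,1\}$, define a distribution on labels by
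\[
P_s(0,0)=\frac12+s\gamma,\qquad P_s(h,0)=P_s(0,h)=\frac{1/6-s\gamma}{H},\qquad P_s(h,h')=\frac{1/6+s\gamma}{H^2},
\]
where $h,h'\ge1$. For $h\ge1$, the marginal probability $P_s(a_i=h)=1/(3H)$ does not depend on $s$.

The sample space carries counting measure. It consists of disjoint \emph{blocks} $A_1,\ldots,A_J$ of $K$ points each, \emph{anchors} $y_{i,h}$ for $i\in\{1,2\}$ and $1\le h\le H$, and one further point $\partial$. The alternative $G$ puts mass $1/(2JK)$ on each block point, $1/(4H)$ on each anchor, and none on $\partial$.

Take $K$ such that all the numbers $KP_s(a)$ are integers. Given $\theta\in\{-1,1\}^J$, label the points of block $j$ so that exactly $KP_{\theta_j}(a)$ of them have label $a$. Let $A_{i,h}$ consist of $y_{i,h}$ and all block points with $a_i=h$. Then
\[
G(A_j)=\frac1{2J},\qquad G(A_{i,h})=\frac1{4H}+\frac1{6H}=\frac5{12H}.
\]
To each of these $J+2H\le M$ sets $A$ we associate a null distribution $F_A$. It draws from $G(\cdot\mid A)$ with probability $2\alpha$, and returns $\partial$ otherwise. Any remaining nulls are point masses at $\partial$. Write $\Jc\equiv\{j:\theta_j=-1\}$.

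\medskip
\noindent{\scshape Step 2: Recovering $\Jc$ from a least-favorable distribution.} Given multipliers $\kappa$, put $x_A\equiv2\alpha\kappa_A/G(A)$. By Lemma \ref{lem:hinge}, for $Y\sim G$,
\[
f(\kappa)\ge\E\Big(1-\sum_{A\ni Y}x_A\Big)_++\frac12\sum_Ax_AG(A).
\]
Write $x_j$ for $x_{A_j}$, and let $\bar x$ be the mean of the $2H$ numbers $x_{A_{i,h}}$. Let $x_j^*=0$ for $j\in\Jc$, and $x_j^*=1$ otherwise. Keep only the anchors and the points labeled $(0,0)$ in the expectation, and apply Jensen's inequality to the anchors. This gives
\begin{align*}
f(\kappa)&\ge\frac12(1-\bar x)_++\frac5{12}\bar x+\frac1{2J}\sum_j\Big[\Big(\frac12+\gamma\theta_j\Big)(1-x_j)_++\frac{x_j}2\Big]\\
&\ge\frac23-\frac{\gamma|\Jc|}{2J}+\frac{|\bar x-1|}{12}+\frac{\gamma}{2J}\sum_j|x_j-x_j^*|.
\end{align*}
Equality holds throughout when every $x_{A_{i,h}}=1$, every $x_j=x_j^*$, and the remaining multipliers are zero. Hence
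\begin{equation}\label{eq:value}
\bar v=\frac23-\frac{\gamma|\Jc|}{2J}.
\end{equation}

Define $\Jh\equiv\{j:x_j<\bar x/2\}$. This set depends only on the direction of $\kappa$, so it can be computed from the distribution that the procedure returns. If $f(\kappa)\le\bar v+\epsilon$, then $|\bar x-1|\le12\epsilon\le1/2$. Every $j\in\Jh\triangle\Jc$ then has $|x_j-x_j^*|\ge1/4$. It follows that $|\Jh\triangle\Jc|\le8J\epsilon/\gamma$, and so
\begin{equation}\label{eq:recover1}
|\Jh\triangle\Jc|\le J/8.
\end{equation}

\medskip
\noindent{\scshape Step 3: Recovering $\Jc$ from a test.} Let $\varphi$ be the test returned, and let $r_j$ be its average over the points of block $j$ labeled $(0,0)$. Suppose $\varphi$ is $\epsilon$-optimal. The size constraints imply $\int_A\varphi\,dG\le G(A)/2$ for each set $A$. For $j\notin\Jc$ this gives $(\frac12+\gamma)r_j\le\frac12$, and therefore $r_j\le1-\frac95\gamma$.

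The sets $A_{i,h}$ cover the anchors and all block points not labeled $(0,0)$. Thus
\[
\bar v-\epsilon\le\int\varphi\,dG\le\frac5{12}+\frac1{2J}\Big[\frac{J-|\Jc|}{2}+\Big(\frac12-\gamma\Big)\sum_{j\in\Jc}r_j\Big].
\]
By \eqref{eq:value} and $\frac12-\gamma\ge\frac49$, we get $\sum_{j\in\Jc}(1-r_j)\le\frac92J\epsilon$. So at most $J/8$ indices $j\in\Jc$ have $r_j\le1-\gamma$.

The $r_j$ depend on labels that the procedure has not seen, so we use a proxy. At a point of block $j$ labeled $(0,0)$, the densities take known values that do not depend on $\theta$. Let $\hat r_j$ be the average, over \emph{all} $y\in A_j$, of $\psi$ evaluated at $y$ and these values. Define $\Jh\equiv\{j:\hat r_j>1-\frac54\gamma\}$. If $\varphi$ is $\epsilon$-optimal and $\max_j|\hat r_j-r_j|\le\gamma/4$, the bounds above give
\begin{equation}\label{eq:recover2}
\Jh\subseteq\Jc\qquad\text{and}\qquad|\Jc\setminus\Jh|\le J/8.
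\end{equation}

\medskip
\noindent{\scshape Step 4: Passing to independent labels.} Draw $\theta$ uniformly, and arrange the labels in each block uniformly at random. The \emph{transcript} consists of the procedure's random seed, its queries, and the answers. Call a point \emph{touched} once it has been drawn or queried. We let $K\to\infty$ with $q$ and all other parameters fixed. The error terms below are uniform over procedures.

The probability of any answer depends only on the label of the point concerned. Hence, given $\theta$, the transcript, and the labels of the touched points, the other labels are still uniformly arranged. Conditionally, $r_j$ is within $O(1/K)$ of the mean of a simple random sample of size at least $4K/9-q$. The sample is taken from numbers in $[0,1]$ whose mean is $\hat r_j+O(1/K)$. Chebyshev's inequality gives $\Pr(\max_j|\hat r_j-r_j|>\gamma/4)=O(1/K)$.

Now define an \emph{ideal experiment}, in which a point receives its label when it is first touched.
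\begin{itemize}
\item A point of block $j$ that is first touched by an evaluation receives an independent label from $P_{\theta_j}$.
\item A draw selects $\partial$, an anchor, or a block with the true probabilities, which do not depend on $\theta$. If it selects block $j$, it returns a uniformly chosen untouched point of that block. The label comes from $P_{\theta_j}(\cdot\mid a_i=h)$ if the draw was from $F_{A_{i,h}}$, and from $P_{\theta_j}$ otherwise.
\end{itemize}
In the real experiment, a draw returns a touched block point with probability $O(1/K)$. The label frequencies among the untouched points of block $j$ differ from $P_{\theta_j}$ by $O(1/K)$. Coupling the experiments query by query shows that the two laws of $\theta$ and the transcript are within $O(1/K)$ in total variation. For large $K$, every ideal transcript is also a possible real one.

Fix $K$ large enough. In the ideal experiment, \eqref{eq:recover1} then holds with probability at least $1-\frac32\delta$ in case 1 of the theorem. In case 2, the same is true of \eqref{eq:recover2}. We work in the ideal experiment from now on.

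\medskip
\noindent{\scshape Step 5: The information in a query.} For each block point, the labels consistent with the transcript form a rectangle $E_1\times E_2$. Each $E_i$ either contains $0$ or is a singleton. Given $\theta$ and the transcript, the label of a point in block $j$ has law $P_{\theta_j}(\cdot\mid E_1\times E_2)$. Up to factors free of $\theta$, the likelihood is the product of $P_{\theta_j}(E_1\times E_2)$ over the touched block points. The signs are therefore independent under the posterior.

Let $\Lambda_j$ be the posterior log odds of $\theta_j=-1$. The posterior mean of $-\theta_j$ is $\tanh(\Lambda_j/2)$, so
\[
\Ic\equiv\sum_j\E\big[\Lambda_j\tanh(\Lambda_j/2)\big]=\sum_j\E[-\theta_j\Lambda_j].
\]
The $j$th term on the right is the Kullback-Leibler divergence between the laws of the transcript under $\theta$ and under $\theta$ with sign $j$ flipped, averaged over $\theta$. We bound it by the chain rule.

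Draws contribute nothing, because the conditional law of the point returned is free of $\theta$. A query can contribute only if it evaluates the density of some $F_{A_{i,h}}$ at a point of block $j$, and its answer is not already determined. Call such an evaluation \emph{informative}. By symmetry take $i=1$. The query asks whether $a_1=h$, and $\{0,h\}\subseteq E_1$. Under either sign $s$, the odds of a positive answer satisfy
\[
\frac{P_s(\{h\}\times E_2)}{P_s((E_1\setminus\{h\})\times E_2)}\le\max_{a_2}\frac{P_s(h,a_2)}{P_s(0,a_2)}\le\frac2H.
\]
For every label $a$, $|\ln(P_1(a)/P_{-1}(a))|\le\ln\frac{1+6\gamma}{1-6\gamma}\le18\gamma$. The log odds under the two signs thus differ by at most $36\gamma$.

The divergence between two Bernoulli laws is the Bregman divergence of $x\mapsto\ln(1+e^x)$ at their log odds. The second derivative of this function is at most $e^x$, hence at most $2/H$ between the two log odds. An informative evaluation therefore contributes at most $\frac12(36\gamma)^2\cdot2/H$. If $Q$ is the total number of informative evaluations, summing over $j$ gives
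\begin{equation}\label{eq:info}
\Ic\le\frac{1296\,\gamma^2}{H}\,\E Q.
\end{equation}

\medskip
\noindent{\scshape Step 6: Conclusion.} We combine \eqref{eq:info} with Lemma \ref{lem:signs}, using $Q\le q$, $\gamma\le65\epsilon$ and $H\ge M/5$.

In case 1, the choice $J=H$ gives $\Ic\ge0.4H$. For the choice $J=1$, \eqref{eq:recover1} implies \eqref{eq:recover2}, so $\Ic\ge\ln(1/\delta)/40$. The larger of the two resulting bounds on $q$ proves part 1.

In case 2, the choice $J=H$ gives $\Ic\ge H\ln(H/\delta)/40$. Since $H/\delta\ge10$, we have $\ln(M/\delta)\le2\ln(H/\delta)$, and part 2 follows.

For part 3, a draw from a null lands in a block with probability at most $2\alpha$. Each block point admits at most $2H$ informative evaluations. Hence $\E Q\le4\alpha Hk$, and \eqref{eq:info} becomes $\Ic\le5184\,\alpha\gamma^2k$. The same lower bounds on $\Ic$ finish the proof. \qed

\section{Additional Lemmas}\label{app:lemmas}

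The first lemma holds along every run of Algorithm \ref{alg}.

\begin{lemma}\label{lem:path}
For every $b\ge1$, $T\ge1$ and $z\in\R^M_{++}$,
\[
\sum_{t=1}^T\kappa_t^\top\widehat G_t\le z^\top R_T+\frac{b}{4Mc}\sum_{t=1}^T\sum_{m=1}^M\frac{\kappa_{t,m}}{z_m}+2.82\,bM(c-2).
\]
\end{lemma}

\begin{proof}
Let $\chi_t(x)\equiv-c_{t+1}\ln(1-x)-c_tx$ on $[0,1)$. This function is convex and increasing, and $\chi_t(0)=0$, so it is superadditive. By Theorem \ref{thm:routine}, $\sum_m\chi_t(W_{t,m}/B_{t,m})\le\chi_t(1/c_t)$.

On $[0,1/2]$, the convex function $-\ln(1-x)/x$ lies below its chord, and hence below $1+0.78x$. Put $x=1/c_t$. By \eqref{eq:schedule}, $c_{t+1}/c_t\le1+x/8$. Therefore
\begin{equation}\label{eq:chi}
\sum_m\chi_t(W_{t,m}/B_{t,m})\le(1+x/8)(1+0.78x)-1\le\tfrac{32}{33}x\le2Md_t.
\end{equation}

Fix $m$ and drop it from the notation. Since $\alpha/B_t\le\ln(B_t/R_{t-1})$,
\[
\frac{\kappa_t\widehat G_t}{b}=c_t\,\frac{\alpha-W_t}{B_t}\le c_t\ln\frac{B_t}{R_{t-1}}+c_{t+1}\ln\frac{R_t}{B_t}+\chi_t(W_t/B_t).
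\]
Summed over $t$, the two logarithmic terms equal
\begin{equation}\label{eq:logs}
2\ln\frac{R_T}{R_0}+\sum_td_t\ln\frac{R_T}{B_t}.
\end{equation}
As $R_T/R_0\le c^2/4$, the first term is at most $4\ln(c/2)$. For the second, use $\kappa_t=bc_t/B_t$ and $\ln x\le x-1$:
\[
\ln\frac{R_T}{B_t}=\ln\frac{zR_T}{bc}+\ln\frac{c_t\kappa_t}{2cz}+\ln\frac{2c^2}{c_t^2}
\le\frac{zR_T}{bc}+\frac{c_t\kappa_t}{2cz}-2+\ln2+2\ln\frac c{c_t}.
\]
Since $\ln(c/c_t)\le\frac1{16}+\ln(c/c_{t+1})$,
\[
\sum_td_t\ln\frac c{c_t}\le\frac{c-2}{16}+\int_2^c\ln\frac cx\,dx=\frac{17}{16}(c-2)-2\ln\frac c2.
\]
The terms in $\ln(c/2)$ cancel. Using $d_tc_t\le1/(2M)$, we conclude that \eqref{eq:logs} is at most
\[
\frac{zR_T}{b}+\frac1{4Mc}\sum_t\frac{\kappa_t}{z}+\Big(\ln2+\frac18\Big)(c-2).
\]
Sum over $m$, add the total $2M(c-2)$ from \eqref{eq:chi}, and multiply by $b$. The result follows from $\ln2+17/8<2.82$.
\end{proof}

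\begin{lemma}\label{lem:stochastic}
For every $b\ge1$, $T\ge1$ and $p\in[1/4,1]$, there is a mean-zero random variable $\xi_{T,p}$ such that
\[
\tfrac34\Gamma_T+(1-p)D_T\le3.82\,bMc_{T+1}+\xi_{T,p}
\]
and $\E e^{s\xi_{T,p}}\le\exp\big(s^2(1+p)^2T/8\big)$ for all $s\in\R$.
\end{lemma}

\begin{proof}
Let $\mu\equiv b/(pMc)$, and let $u$ be the nonrandom vector given by Lemma \ref{lem:central}. Then $\Delta\equiv f(u)-\bar v\in[0,\mu M]$. Define
\[
I_t\equiv\varphi_{\kappa_t}(Y_t),\qquad \ell_t(\kappa)\equiv\big(1-\kappa^\top\rho(Y_t)\big)_++\alpha\|\kappa\|_1,
\]
and put
\[
Z_t\equiv\ell_t(\kappa_t)-p\,\ell_t(u)-(1-p)I_t,\qquad \xi_{T,p}\equiv\sum_{t=1}^T(\E_{t-1}Z_t-Z_t).
\]
Apart from $\alpha\|\kappa_t\|_1-p\alpha\|u\|_1$, which is determined by the past, $Z_t$ lies in $[-p,0]$ when $I_t=0$ and in $[-1,p]$ when $I_t=1$. Its conditional range has length at most $1+p$. Hoeffding's lemma and iterated expectations give the bound on $\E e^{s\xi_{T,p}}$. By Lemma \ref{lem:hinge},
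\begin{equation}\label{eq:Zlower}
\sum_tZ_t=\Gamma_T+(1-p)D_T-pT\Delta-\xi_{T,p}.
\end{equation}

For every $\kappa\in\R^M_+$ we have $\ell_t(\kappa)\ge I_t+\kappa^\top\widehat G_t$, with equality at $\kappa_t$. Hence $Z_t\le(\kappa_t-pu)^\top\widehat G_t$. Since $\sum_t\widehat G_t=R_T-R_0$, Lemma \ref{lem:path} with $z=pu$ gives
\[
\sum_tZ_t\le p\,u^\top R_0+\frac\mu4\sum_{t,m}\frac{\kappa_{t,m}}{u_m}+2.82\,bM(c-2).
\]
By Lemma \ref{lem:central},
\[
u^\top R_0\le4M(1+\mu M),\qquad \mu\sum_{t,m}\frac{\kappa_{t,m}}{u_m}\le\Gamma_T-T\Delta+\mu MT.
\]
Combine these bounds with \eqref{eq:Zlower}, and use $(p-\frac14)\Delta\le(p-\frac14)\mu M$:
\[
\tfrac34\Gamma_T+(1-p)D_T\le p\mu M(T+4M)+4pM+2.82\,bM(c-2)+\xi_{T,p}.
\]
Finally, $p\mu M(T+4M)=bMc$ and $4pM\le5.64\,bM$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $\theta$ be uniform on $\{-1,1\}^J$, and let $\Jc=\{j:\theta_j=-1\}$. Suppose that, given some data, the signs are independent with finite log odds $\Lambda_j$ in favor of $-1$. Let $\Jh$ be a function of the data, let $\Ic=\sum_j\E[\Lambda_j\tanh(\Lambda_j/2)]$, and let $\delta\in(0,1/10]$.
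\begin{enumerate}
\item If \eqref{eq:recover1} holds with probability at least $1-\frac32\delta$, then $\Ic\ge0.4J$.
\item If \eqref{eq:recover2} holds with probability at least $1-\frac32\delta$, then $\Ic\ge J\ln(J/\delta)/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the first hypothesis, $\E|\Jh\triangle\Jc|\le(1/8+0.15)J=0.275J$. Given the data, any guess of $\theta_j$ is wrong with probability at least $(1-|\tanh(\Lambda_j/2)|)/2$. Thus $\sum_j\E|\tanh(\Lambda_j/2)|\ge0.45J$. Since $x\tanh(x/2)\ge2\tanh^2(x/2)$, Jensen's inequality gives $\Ic\ge2(0.45)^2J\ge0.4J$.

For the second claim, let $V\equiv\sum_{j\in\Jh}e^{-\Lambda_j}$. Given the data, the probability that $\Jh\subseteq\Jc$ is
\[
\prod_{j\in\Jh}\frac1{1+e^{-\Lambda_j}}\le\frac1{1+V}.
\]
Therefore $\E[V/(1+V)]\le\frac32\delta$, and Markov's inequality gives $\Pr(V>15\delta)\le0.1+\frac32\delta$. By symmetry, $|\Jc|\ge J/2$ with probability at least $1/2$. So $|\Jh|\ge3J/8$ with probability at least $\frac12-\frac32\delta$.

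It follows that, with probability at least $0.4-3\delta\ge0.1$, both $V\le15\delta$ and $|\Jh|\ge3J/8$. On that event, Jensen's inequality yields
\[
\frac1{|\Jh|}\sum_{j\in\Jh}\Lambda_j\ge\ln\frac{|\Jh|}{V}\ge\ln\frac{J}{40\delta}.
\]
Because $x\tanh(x/2)\ge(x-1)_+$ and $1+\ln40<5$, we obtain $\Ic\ge\frac3{80}J\big(\ln(J/\delta)-5\big)$. The first claim also applies, since \eqref{eq:recover2} implies \eqref{eq:recover1}. Hence
\[
J\ln(J/\delta)\le\tfrac{80}3\,\Ic+5J\le40\,\Ic.\qedhere
\]
\end{proof}

\end{document}
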